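# Oracle Inference without Exact Clustering for Panel Data with Subspace Interactive Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider panel regression in which the interactive effect of each unit lies in one of several unknown subspaces. The existing normal limit for the slope in this model requires the number of units $N$ and the number of periods $T$ to be proportional, contains a bias, and rests on classifying every unit correctly. We construct estimating equations that have mean exactly zero whether or not a unit is classified correctly. The resulting estimator is $\sqrt{NT}$-consistent and asymptotically normal without bias whenever $N\to\infty$ and $T$ exceeds a constant. Thus $T$ may be fixed or grow at any rate, and a positive fraction of the units may lie on intersections of the subspaces. If $T\to\infty$ and the fraction of units near the intersections vanishes, the estimator has the variance obtained with known membership. The number and dimensions of the subspaces are selected from the data, and consistent standard errors are given. We also prove that least squares can fail to be $\sqrt{NT}$-consistent under the same conditions, even with $N=T$ and Gaussian errors.

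## 1. Introduction

Interactive effects allow the units of a panel to respond differently to unobserved common shocks, which may be correlated with the regressors. The large-panel theory for such models goes back to Pesaran (2006) and Bai (2009). Short panels were treated by Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013).

Latent groups make this heterogeneity more parsimonious. Bonhomme and Manresa (2015) gave each group its own time effect, and Ando and Bai (2016) gave each group its own factors. Duan, Gao, Qu and Ng (2019), whose model we adopt, placed the loadings on a union of subspaces, so that groups can share factors. Their Theorem 3 states that all memberships are recovered. Their main result, Theorem 4, gives a normal limit with a bias for the least squares slope when $T/N\to\rho>0$.

Recovery of all memberships is a strong requirement here, because subspaces always intersect. Suppose the subspaces are lines and the loadings are Gaussian. Then a fraction of order $T^{-1/2}$ of the units have effects that cannot be distinguished from zero. In a square panel, about $\sqrt N$ units cannot be classified by any method.

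Later work relaxes some of these requirements in neighbouring models. Dzemski and Okui (2021) allowed limited misclassification with group-specific intercepts. Chetverikov and Manresa (2022) allowed $T$ to grow much more slowly than $N$ for well-separated grouped fixed effects. Akgun and Okui (2025) developed tests that remain valid when groups are not separated. Hahn et al. (2026) allowed general panel shapes when the groups are known. One can also ignore the groups and use a method for unrestricted factors, such as the bias-aware intervals of Armstrong, Weidner and Zeleneev (2022), or the cross-fitted estimator of Chen and Freeman (2026), for which $N$ is of the order of a power of $T$. These methods do not exploit the subspace structure. To our knowledge, no earlier result attains the known-membership variance in the subspace model without exact clustering, or covers all relative growth rates of $N$ and $T$.

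In this paper, each unit receives a tentative label and a signed weight. The weight is close to one if the label is right and has conditional mean exactly zero if it is wrong. Our contributions are as follows.

(i) We obtain unbiased normal inference at rate $\sqrt{NT}$ for every sequence $T=T_N\ge T_0$, with heteroskedastic errors of unknown distribution and without exact clustering.

(ii) We attain the known-membership variance when $T\to\infty$ and the fraction of ambiguous units tends to zero. Neither limit needs a rate.

(iii) We select the number of subspaces together with their dimensions.

(iv) We find the exact leading bias of least squares in a design that satisfies our assumptions. It is of larger order than $(NT)^{-1/2}$, so a change of estimator is necessary.

In one respect our setting is narrower than that of Duan et al.: we sample units independently, whereas their bias formula allows for cross-sectional correlation.

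Section 2 gives the model and Section 3 the estimator. Section 4 states the asymptotic results, Section 5 treats least squares, and Section 6 concludes. All proofs are in Supplementary Materials S1–S3 below.

## 2. Model Description

Unit $i$ belongs to an unobserved group $g_i\in\{1,\dots,k\}$, and
$$
y_{it}=x_{it}'\beta^0+f_{g_i,t}'\lambda_i+\varepsilon_{it},\qquad \lambda_i\in S_{g_i},\qquad i\le N,\ t\le T .
$$
Here $S_1,\dots,S_k$ are subspaces of $\mathbb R^r$, and $\beta^0$ lies in a known compact set $\mathcal B\subset\mathbb R^p$. The factor matrices $F_j=(f_{j,1},\dots,f_{j,T})'$ are nonrandom. Put $V_j=F_jS_j\subset\mathbb R^T$. Stacking over time gives
$$
y_i=X_i\beta^0+\theta_i+\varepsilon_i,\qquad \theta_i\in V_{g_i}. \tag{1}
$$
The $V_j$ may intersect and need not be linearly independent. The dependence between $X_i$ and $(\theta_i,g_i)$ is not modelled.

Order the dimensions $d_j=\dim V_j$ so that $d_1\ge\dots\ge d_k\ge1$, and call this list the *type* of the arrangement $(V_1,\dots,V_k)$. The true type belongs to a known finite set $\mathcal D$, whose longest list has length $\bar k$. Types are ordered lexicographically after padding with zeros.

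For a set $B$ of periods, write $\langle u,v\rangle_B=|B|^{-1}\sum_{t\in B}u_tv_t$, with norm $\|\cdot\|_B$. We omit $B$ when it is $\{1,\dots,T\}$. For matrices, $\langle A,A^*\rangle_B$ is the matrix of inner products of their columns, and $\|A\|_B^2=\operatorname{tr}\langle A,A\rangle_B$. The unnormalized Euclidean or Frobenius norm is $|\cdot|$.

The orthogonal projection on a subspace $U$ is $P_U$, and $M_U=I-P_U$. We write $P_j,M_j$ when $U=V_j$. The index $i$ is dropped for a generic unit. Its distance from the other subspaces is
$$
\Delta=\min_{l\ne g}\|M_l\theta\|,
$$
with $\Delta=\infty$ if $k=1$. Finally, $\Phi_j$ denotes a basis of $V_j$ with $\langle\Phi_j,\Phi_j\rangle=I$, and $\theta=\Phi_g\alpha$.

## 3. Parameter Estimation and Clustering

A vanishing share of the units gives a rough estimate of the subspaces, and a vanishing share of the periods gives labels and weights. The slope is estimated from the remaining observations.

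### 3.1 Estimation Procedure

Choose any $n\to\infty$ with $n/N\to0$, and put
$$
m=\min(n,T),\qquad L=\log m,\qquad \tau=\lfloor T/L\rfloor .
$$
Let $\mathbb E_N$ denote the average over the units $i>n$.

**Step 1 (pilot fit).** For each type in $\mathcal D$, minimize
$$
Q_n(b,U)=\frac1n\sum_{i\le n}\min_l\|M_{U_l}(y_i-X_ib)\|^2 \tag{2}
$$
over $b\in\mathcal B$ and arrangements $U$ of that type. Select the first type whose minimum is within $m^{-1/8}$ of the smallest minimum. Denote its minimizer by $(\tilde\beta,\tilde V)$. In the remaining steps $k$ and $d_j$ take their selected values. Choose bases $\tilde F_j$ of $\tilde V_j$ with $\langle\tilde F_j,\tilde F_j\rangle=I$, and let $\tilde F=(\tilde F_1,\dots,\tilde F_k)$.

**Step 2 (tentative labels).** Form the windows
$$
B_h=\{2h\tau+1,\dots,(2h+1)\tau\}\quad(0\le h\le k),\qquad B_*=\{(2k+2)\tau+1,\dots,T\}.
$$
Abbreviate $\langle\cdot,\cdot\rangle_{B_h}$ to $\langle\cdot,\cdot\rangle_h$. For $h\in\{0,\dots,k,*\}$, let $s_{jh}[e]$ and $R_{jh}[e]$ be the coefficient and the residual from regressing $e$ on $\tilde F_j$ over $B_h$. For each unit $i>n$, compute
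$$
\hat g=\arg\min_j\|R_{j0}[y-X\tilde\beta]\|_0,\quad a=s_{\hat g0}[y-X\tilde\beta],\quad \tilde\theta=\tilde F_{\hat g}a,\quad v_l=R_{ll}[\tilde\theta],
$$
$$
\kappa=1\Big\{|a|\le L,\ \|X\|\le L,\ \min_{l\ne\hat g}\|v_l\|_l\ge1/L\Big\}.
$$
Let $\bar a$ be $a$ padded with zeros so that $\tilde\theta=\tilde F\bar a$.

**Step 3 (weights).** Let $\vartheta=(b,\Gamma_1,\dots,\Gamma_k)$, where $\Gamma_l$ is a $(\sum_jd_j)\times d_l$ matrix, and put $e=y-Xb$. Define
$$
\rho_l=\langle\tilde F,R_{ll}[e]\rangle_l-\Gamma_ls_{ll}[e],\qquad
\omega_l=\frac{\bar a'\rho_l}{\|v_l\|_l^2},\qquad
w=\kappa\prod_{l\ne\hat g}\omega_l . \tag{3}
$$
Here $w=0$ if $\kappa=0$. Write $w_j=w1\{\hat g=j\}$.

**Step 4 (estimating equations).** On the main window put $\tilde X=R_{\hat g*}[X]$, $R=R_{\hat g*}[e]$ and $s=s_{\hat g*}[e]$. With $\nu\le p$ indexing the regressors, define
$$
\hat A_j=\mathbb E_N[w_jsa'],\qquad \hat G_j=\mathbb E_N[w_jRa']\hat A_j^{-1},\qquad \hat K_{j\nu}=\mathbb E_N[w_j\tilde X_\nu s'],
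$$
$$
\hat u=R-\hat G_{\hat g}s,\qquad \hat z_\nu=\tilde X_\nu-\hat K_{\hat g\nu}(\hat A_{\hat g}')^{-1}a .
$$
These quantities are functions of $\vartheta$. Set
$$
\hat\psi(\vartheta)=\big(w\langle\hat z,\hat u\rangle_*,\ w_1\rho_1a',\dots,w_k\rho_ka'\big),\qquad \hat\Psi=\mathbb E_N\hat\psi . \tag{4}
$$
We treat $\vartheta$ and $\hat\psi$ as vectors. They have the same length, which does not depend on $N$ or $T$.

**Step 5 (solution).** Start at $\vartheta^{(0)}=(\tilde\beta,0,\dots,0)$ and iterate
$$
\vartheta\leftarrow\vartheta-\{\partial\hat\Psi(\vartheta^{(0)})\}^{-1}\hat\Psi(\vartheta).
$$
The limit is $\hat\vartheta$, and its first $p$ coordinates form $\hat\beta$.

**Step 6 (standard errors).** Let $\hat\varphi$ be the first $p$ coordinates of $-\sqrt T\{\partial\hat\Psi(\hat\vartheta)\}^{-1}\hat\psi(\hat\vartheta)$, and put $\hat V_\beta=\mathbb E_N[\hat\varphi\hat\varphi']$.

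If a step is undefined, the output is arbitrary. We show that, with probability tending to one, all steps are defined and each iteration in Step 5 at least halves the distance to the limit. Global optimization is needed only on the pilot sample, whose size may grow arbitrarily slowly.

### 3.2 Subspace Weights for Factor Loadings

Generalized principal component analysis (Vidal, Ma and Sastry, 2005) describes a union of $k$ subspaces by products of $k$ linear forms, one vanishing on each subspace. Duan et al. apply these polynomials to estimated loadings. At a noisy point, however, such a product no longer has mean zero.

We evaluate each linear form on its own window. At the true $\vartheta$, the form $\rho_l$ vanishes on $V_l$, because $\Gamma_l$ corrects the pilot error in that window. The population version of each entry of (4) then contains exactly one form for each subspace. Whatever the true group is, its form is pure noise and is conditionally independent of the others. The product therefore has mean zero. The denominator in (3) makes $w$ close to one, so little precision is lost.

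**Remark 1.** Instrumenting one noisy measurement of a loading by another, as in Step 4, is classical (Madansky, 1964; Holtz-Eakin et al., 1988); Kaddoura (2026) is a recent use of the idea. Splitting a panel in both directions appears in Freeman and Weidner (2023). Bonhomme, Jochmans, Newey and Weidner (2026) use products over independent observations to obtain higher-order orthogonality. What we add is the weight (3), which cancels misclassification exactly while preserving the known-membership variance, and its analysis for all panel shapes.

## 4. Asymptotic Properties

All limits are taken as $N\to\infty$. The length $T$, the subspaces and the law of a unit may depend on $N$. The positive constants $c_0,C_0,C_q$ below do not. The threshold $T_0$ depends only on these constants and on $p$, $\mathcal B$ and $\mathcal D$.

### 4.1 Consistency of the clustering step

**Assumption A.** Let $\xi_i=(X_i,\theta_i,g_i)$. The pairs $(\xi_i,\varepsilon_i)$ are independent and identically distributed over $i$, with $E\|\theta\|^4\le C_0$ and $\max_tE|x_t|^4\le C_0$. Moreover, $E(\varepsilon\mid\xi)=0$, $\operatorname{Var}(\varepsilon\mid\xi)\succeq c_0I$, and
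$$
E(|v'\varepsilon|^q\mid\xi)\le C_q|v|^q\qquad\text{for all }v\in\mathbb R^T,\ q\ge2 .
$$

**Assumption B.** (i) $\|M_lP_j\|_{\rm op}\ge c_0$ for $j\ne l$. (ii) For each $j$ and all $u_1,\dots,u_{\bar k}\in V_j$ with $\|u_l\|=1$,
$$
E\big[1\{g=j\}\min_l\langle u_l,\theta\rangle^2\big]\ge c_0 .
$$

**Assumption C.** For every $b\in\mathbb R^p$ and every arrangement $U$ with type in $\mathcal D$,
$$
E\big[1\{\Delta\ge c_0\}\min_l\|M_{U_l}(\theta+Xb)\|^2\big]\ge c_0\min(|b|^2,1).
$$

Assumption B(i) rules out nested subspaces. Assumption B(ii) holds, for example, if the group probabilities are bounded below and $\alpha$ has a bounded density within each group.

Assumption C identifies the slope. It holds for large $T$ if $P(\Delta\ge c)\ge c$ and $\operatorname{Var}(Xb\mid\theta,g)\succeq c|b|^2I$, as one sees by projecting off $\sum_lU_l$. None of the assumptions prevents $P(\Delta=0)$ from being a positive constant.

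**Theorem 1.** *Under Assumptions A–C, there are constants $T_0$ and $C$ with the following property. If $T\ge T_0$, then with probability tending to one Step 1 selects the true $k,d_1,\dots,d_k$ and, after relabelling,*
$$
|\tilde\beta-\beta^0|+\max_j\|P_{\tilde V_j}-P_j\|_{\rm op}\le Cm^{-1/16}.
$$

The proof is in S1. The bound does not tend to zero when $T$ is fixed, but it is enough to start Step 5.

### 4.2 Asymptotic normality of the estimator

**Assumption D.** (i) For $v\in V_1+\dots+V_k$ and $B\in\{B_0,\dots,B_k,B_*,B_*^c\}$,
$$
c_0\|v\|\le\|v\|_B\le C_0\|v\|.
$$
(ii) The law of $(\xi,\varepsilon_{B_0},\dots,\varepsilon_{B_k},\varepsilon_{B_*})$ is within total variation distance $o(1/N)$ of the law under which these error blocks have the same conditional marginals and are independent given $\xi$.

Part (i) holds for large $m$ under the usual condition that $T^{-1}\sum_{t\le T}f_tf_t'$ has a positive definite limit, where $f_t$ collects the distinct factors. This follows by taking differences of partial sums.

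Part (ii) holds exactly if, given $\xi$, errors more than $\tau$ periods apart are independent. It also holds for conditionally absolutely regular errors whose mixing coefficient at lag $\tau$ is $o(1/N)$. When $T/N\to\rho>0$, polynomial mixing with any exponent greater than one is sufficient.

The last assumption is needed only for the comparison with known membership.

**Assumption E.** $T\to\infty$, and $P(\Delta\le\delta_N)\to0$ for every sequence $\delta_N\to0$.

Under Assumptions A and B(i), the second condition holds whenever $\alpha$ has a bounded density within each group.

Define the $T\times p$ matrix $Z$ by
$$
Z_\nu=M_gX_\nu-H_{g\nu}\alpha,\qquad
H_{j\nu}=E[1\{g=j\}M_jX_\nu\alpha']\,\{E[1\{g=j\}\alpha\alpha']\}^{-1}. \tag{5}
$$
Put $D=E\langle Z,Z\rangle$ and $\Omega=\operatorname{Var}(T^{-1/2}Z'\varepsilon)$. Then $D^{-1}\Omega D^{-1}$ is the population form of the sandwich variance of Bai (2009), with factors and loadings projected out within each true group.

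**Theorem 2.** *Under Assumptions A–D, there is a constant $T_0$ such that the following statements hold for every sequence $T=T_N\ge T_0$.*

*(i) The eigenvalues of $\hat V_\beta$ lie between two positive constants with probability tending to one, and*
$$
\sqrt{NT}\,\hat V_\beta^{-1/2}(\hat\beta-\beta^0)\to_d N(0,I_p).
$$

*(ii) If Assumption E also holds, then*
$$
\sqrt{NT}(\hat\beta-\beta^0)=D^{-1}\frac1{\sqrt{NT}}\sum_{i=1}^NZ_i'\varepsilon_i+o_p(1),\qquad
\hat V_\beta=D^{-1}\Omega D^{-1}+o_p(1).
$$

The proof is in S2.

**Remark 2.** Part (ii) covers $T\asymp\log\log N$, $T=N$ and $T\asymp e^N$ alike. No bias correction is needed. Estimating the factors leaves only a second-order remainder, of size $N^{-1}T^{-1/2}$ up to subpolynomial factors in $N$, and this is negligible for every $T$.

## 5. Comparison with Least Squares

Let $\hat\beta_{LS}$ minimize (2) over all $N$ units, with the true type known. This is the least squares criterion by which Duan et al. define their estimator. Consider the following design with one regressor and two lines.

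- $T$ is even, $f_{1,t}=1$ and $f_{2,t}=(-1)^t$.
- $g_i$ is uniform on $\{1,2\}$, and $\lambda_i$ has density $\gamma\lambda^{\gamma-1}$ on $(0,1)$ for a fixed $\gamma\in(0,1)$.
- $x_{it}=f_{g_i,t}+\eta_{it}$, and $\eta_{it},\varepsilon_{it}$ are standard normal.
- The variables $g_i,\lambda_i,\eta_{it},\varepsilon_{it}$ are all independent, and $\beta^0$ is interior to the interval $\mathcal B$.

**Theorem 3.** *In this design, let $T\to\infty$ with $T=O(N)$. Then Assumptions A–E hold and $\sqrt{NT}(\hat\beta-\beta^0)\to_dN(0,1)$. In contrast,*
$$
T^{(1+\gamma)/2}(\hat\beta_{LS}-\beta^0)\to_p
c_\gamma=\gamma\int_0^\infty x^{\gamma-1}E\big[(x+\zeta_1)1\{|\zeta_2|>|x+\zeta_1|\}\big]dx\in(0,\infty),
$$
*where $\zeta_1,\zeta_2$ are independent standard normal variables. In particular, $\sqrt{NT}(\hat\beta_{LS}-\beta^0)\to_p\infty$.*

The proof is in S3. In this design the factors are strong and orthogonal, the loading distribution is fixed, and the errors are homoskedastic. The bias comes from misclassified units with small loadings.

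## 6. Concluding Remarks

Normal inference on the slope in the subspace model requires neither exact clustering nor a relation between $N$ and $T$. A weight built from one residual per competing subspace removes the misclassification bias, and it costs nothing asymptotically when ambiguous units are rare.

The results are asymptotic, and we report no simulations. The constant $T_0$ produced by the proof is large and has not been optimized, so the theorem does not certify a particular short panel. Cross-sectional dependence and lagged outcomes among the regressors are not covered.

## Supplementary Materials

The symbols $c,C$ denote positive constants that may change between occurrences. Since eventually $m\ge T_0$, we may assume that $m$ exceeds any given constant by enlarging $T_0$. This is done finitely many times.

### S1. Proof of Theorem 1

*Uniform approximation.* Let $Q=EQ_n$ and
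$$
Q^0(b,U)=E\min_l\|M_{U_l}\{\theta+X(\beta^0-b)\}\|^2 .
$$
For a projection $P$ and $M=I-P$,
$$
\|M(v+\varepsilon)\|^2=\|Mv\|^2+\|\varepsilon\|^2+2\langle Mv,\varepsilon\rangle-\|P\varepsilon\|^2 .
$$
Assumption A therefore gives $|Q-E\|\varepsilon\|^2-Q^0|\le CT^{-1/2}$ uniformly.

We bound $Q_n-Q$ by a dimension-free argument of the kind used by Maurer and Pontil (2010). Let $Y_0,\dots,Y_p$ be the columns of $(y,X)$. Let $\mathcal W$ collect all the numbers $\langle Y_\nu,Y_\mu\rangle$ and all the matrices $Y_\nu Y_\mu'/T$. Then $E|\mathcal W|^2\le C$.

Since $|P_{U_l}|^2=\dim U_l$, the function $\|M_{U_l}(y-Xb)\|^2$ is a linear functional of $\mathcal W$ with norm at most $C$. The Rademacher complexity of these functions is thus at most $Cn^{-1/2}$. The identity $2\min(f,f^*)=f+f^*-|f-f^*|$ and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) extend this bound to minima of $\bar k$ such functions. Symmetrization gives $E\sup|Q_n-Q|\le Cn^{-1/2}$. Hence, with probability at least $1-Cn^{-1/4}$,
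$$
\sup|Q_n-E\|\varepsilon\|^2-Q^0|\le Cm^{-1/4}.
$$

*The slope.* Work on this event and put $\delta=m^{-1/16}$. The function $Q^0$ is nonnegative and vanishes at the truth, so the true type passes the test in Step 1. The selected type $(\tilde d_j)$ is therefore no later than the true one, and $Q^0(\tilde\beta,\tilde V)\le2\delta^2$. Assumption C gives $|\tilde\beta-\beta^0|\le C\delta$. It follows that $Q^0(\beta^0,\tilde V)\le C\delta^2$.

*The subspaces.* Fix $j$, and let $\sigma_l=\|M_{\tilde V_l}P_j\|_{\rm op}$. Choose a corresponding leading right singular vector $u_l\in V_j$ with $\|u_l\|=1$. For $\theta\in V_j$,
$$
\|M_{\tilde V_l}\theta\|\ge\sigma_l|\langle u_l,\theta\rangle| . \tag{6}
$$
By Assumption B(ii), there is an index $\pi(j)$ with $\sigma_{\pi(j)}\le C\delta<1$. In particular, $\tilde d_{\pi(j)}\ge d_j$.

Suppose inductively that $\tilde d_l=d_l$ and $\|P_{\tilde V_l}-P_l\|_{\rm op}\le C\delta$ for all $l<j$. Assumption B(i) forces $\pi(j)\ge j$. The lexicographic order gives $\tilde d_j\le d_j$, so
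$$
d_j\le\tilde d_{\pi(j)}\le\tilde d_j\le d_j .
$$
We may therefore exchange the fitted labels $j$ and $\pi(j)$. For subspaces of equal dimension, $\|P_{\tilde V_j}-P_j\|_{\rm op}=\|M_{\tilde V_j}P_j\|_{\rm op}$, which completes the induction. After $k$ steps, the lexicographic order excludes any further fitted subspace. ∎

### S2. Proof of Theorem 2

#### Conventions

Steps 2–6 use the outcomes of units $i>n$ only on the windows. By Assumption D(ii), we may take their error blocks to be conditionally independent, at a cost of $o(1)$ in any probability.

Condition on a pilot sample for which the conclusion of Theorem 1 holds. All bounds below are uniform over such samples, so the conclusions also hold unconditionally. With $\delta=m^{-1/16}$, choose the bases $\Phi_j$ so that $\|\tilde F_j-\Phi_j\|\le C\delta$.

Call a quantity $Y$ *moderate* if $E|Y|^q\le CL^C$ for every $q$, and *small* if $E|Y|^q\le Cm^{-c}$ for every $q$. Here $c$ and $C$ may depend on $q$. Vectors indexed by time are measured in the relevant normalized norm. By Hölder's inequality, products of moderate quantities are moderate, and a moderate quantity times a small one is small.

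Small quantities need not vanish when $T$ is fixed. They are used to establish invertibility and contraction, and to prove part (ii). The remainders in part (i) will be bounded by negative powers of $N$.

Write $\tilde O(a_N)$ for a quantity that is $O_p(N^\epsilon a_N)$ for every $\epsilon>0$. Since $L\le\log N$, the maximum over units of a moderate quantity is $\tilde O(1)$.

We have $\|v\|_h^2\le2L\|v\|^2$ for every window, and $\|v\|_*^2\le2\|v\|^2$. By Assumption D(i), the matrices $\langle\tilde F_j,\tilde F_j\rangle_h$ have eigenvalues in $[c,C]$. Hence $|s_{jh}[e]|\le C\|e\|_h$, and both $s_{jh}[\Phi_j]-I$ and $R_{jh}[\Phi_j]$ are $O(L^{1/2}\delta)$. Define
$$
\Gamma_l^0=\langle\tilde F,R_{ll}[\Phi_l]\rangle_l\,s_{ll}[\Phi_l]^{-1},\qquad
G_j^0=R_{j*}[\Phi_j]\,s_{j*}[\Phi_j]^{-1}. \tag{7}
$$
These matrices are also $O(L^{1/2}\delta)$. Put
$$
\vartheta^0=(\beta^0,\Gamma_1^0,\dots,\Gamma_k^0),\qquad u=R-G_{\hat g}^0s,\qquad \chi=\kappa1\{\hat g=g\}.
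$$

Let $\mathcal F=\sigma(\xi,\varepsilon_{B_0})$. The variables $\hat g,a,v_l,\kappa,\chi,\tilde X$ are $\mathcal F$-measurable. For $h\ne0$ and $\mathcal F$-measurable $v$, Assumption A gives
$$
E\big(|\sqrt T\langle v,\varepsilon\rangle_h|^q\mid\mathcal F\big)\le C_q(T/|B_h|)^{q/2}\|v\|_h^q . \tag{8}
$$
For $h=0$ and nonrandom $v$, the same bound holds without conditioning. In particular, $\sqrt T s_{jh}[\varepsilon]$ is moderate. So is $\|\varepsilon\|_h$.

#### Labels and weights

**Lemma 1.** *(a) Let $\iota=1\{\|X\|\le L,\ \min(|a|,|\alpha|)\le L\}$, so that $\iota\ge\kappa$. Then $\iota a$ and $\iota\alpha$ are moderate, and $\iota\|\tilde\theta-\theta\|$ is small.*

*(b) $P(\chi=0,\ \Delta\ge L^{-1/2})\le CL^{-4}$.*

*Proof.* (a) Let $P^0$ project on the columns of $\tilde F$ within $B_0$. Its rank is bounded, so $\zeta=\|P^0\varepsilon\|_0$ is small by (8). On $B_0$, the vector $\tilde\theta$ is a point of the fitted union nearest to $P^0(y-X\tilde\beta)$. Comparing it with the point $\tilde F_g\alpha$ of that union gives
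$$
\|\tilde\theta-\tilde F_g\alpha\|_0\le CL^{1/2}\delta(|\alpha|+\|X\|)+2\zeta .
$$
Since $\|\tilde\theta\|_0\asymp|a|$ and $\|\tilde F_g\alpha\|_0\asymp|\alpha|$, it follows that
$$
\max(|a|,|\alpha|)\le C\{\min(|a|,|\alpha|)+\|X\|+\zeta\}.
$$
This proves the first claim, and shows that $\iota\|\Phi_{\hat g}a-\theta\|_0$ is small. Assumption D(i) transfers that bound to the full norm. Finally, $\|\tilde\theta-\Phi_{\hat g}a\|\le C\delta|a|$.

(b) By Assumption A and part (a), outside an event of probability $CL^{-4}$ we have
$$
\|X\|\le L,\qquad |\alpha|\le L/2,\qquad \|\tilde\theta-\theta\|\le L^{-2}.
$$
Then $|a|=\|\tilde\theta\|\le L$ and $\|M_{\hat g}\theta\|\le L^{-2}+C\delta L<L^{-1/2}$. If $\Delta\ge L^{-1/2}$, this forces $\hat g=g$. For $l\ne g$, put $\mu=s_{ll}[\tilde\theta]$, so that $|\mu|\le CL$. Then
$$
\|v_l\|_l\ge\|\theta-\Phi_l\mu\|_l-\sqrt{2L}(L^{-2}+C\delta L)\ge c_0\Delta-CL^{-3/2}\ge1/L .
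$$
Hence $\chi=1$. ∎

**Lemma 2.** *At $\vartheta^0$, the following statements hold for every moderate $\mathcal F$-measurable vector $v$.*

*(a) $E(wu\mid\mathcal F)=0$ and $E(w\rho_{\hat g}\mid\mathcal F)=0$.*

*(b) $\sqrt T\rho_g$, $\sqrt T\chi\langle v,u\rangle_*$, $\sqrt Tw\rho_{\hat g}$ and $\sqrt Tw\langle v,u\rangle_*$ are moderate.*

*(c) $w-\kappa$, $\kappa-\chi$, $\kappa\rho_{\hat g}$ and $\kappa\langle v,u\rangle_*$ are small. So are $\chi(a-\alpha)$, $\chi(s-\alpha)$ and $\chi(s_{gg}[e]-\alpha)$.*

*Proof.* Here $e=\theta+\varepsilon$. By (7), $\rho_l$ is a linear function of $e_{B_l}$ that vanishes on $V_l$. Given $\hat g$, the vector $u$ is a linear function of $e_{B_*}$ that vanishes on $V_{\hat g}$.

On $\{\kappa=1\}$, each of $wu$ and $w\rho_{\hat g}$ is a product of $k$ factors, one for each subspace. They use different windows, so they are independent given $\mathcal F$. The factor belonging to $V_g$ is linear in $\varepsilon$ and does not involve $\theta$. Its conditional mean is zero, which proves (a).

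That factor is a moderate $\mathcal F$-measurable linear function of $\rho_g$, or else $\hat g=g$ and it equals $u$. In these two cases,
$$
\rho_g=\langle R_{gg}[\tilde F],\varepsilon\rangle_g-\Gamma_g^0s_{gg}[\varepsilon],\qquad
\chi u=\chi\{\varepsilon-(\tilde F_g+G_g^0)s_{g*}[\varepsilon]\}\ \text{ on }B_*. \tag{9}
$$
The other factors are moderate on $\{\kappa=1\}$ by Lemma 1(a). Thus (8) gives (b).

On $\{\kappa=1\}$ and for $l\ne\hat g$, the identity $\langle v_l,\tilde\theta\rangle_l=\|v_l\|_l^2$ yields
$$
\omega_l-1=\|v_l\|_l^{-2}\big\{\langle v_l,\theta-\tilde\theta\rangle_l+\langle v_l,\varepsilon\rangle_l-\bar a'\Gamma_l^0s_{ll}[e]\big\}.
$$
This is small, so $w-\kappa$ is small. On $\{\kappa=1,\hat g\ne g\}$, the factor $\omega_g$ is itself small by (b). Therefore
$$
\kappa-\chi=(\kappa-\chi)\{\omega_g-(\omega_g-1)\}
$$
is small. Writing $\kappa=\chi+(\kappa-\chi)$ and using (b) gives the next two claims. The last three follow from Lemma 1(a), (8) and the smallness of $s_{jh}[\Phi_j]-I$. ∎

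#### The population equations

Define $A_j$, $K_{j\nu}$ and $z$ as in Step 4, with $E$ in place of $\mathbb E_N$. Put
$$
\psi=\big(w\langle z,u\rangle_*,\ w_1\rho_1a',\dots,w_k\rho_ka'\big),\qquad \Psi=E\psi,\qquad J=\partial\Psi(\vartheta^0).
$$
Let $\varphi$ be the first $p$ coordinates of $-\sqrt TJ^{-1}\psi(\vartheta^0)$.

Put $\Sigma_j=E[\chi1\{g=j\}\alpha\alpha']$. For a random $T$-vector $Y$, define
$$
\Pi Y=\chi(Y-H_g^Y\alpha),\qquad H_j^Y=E[\chi1\{g=j\}Y\alpha']\Sigma_j^{-1}.
$$
This is an orthogonal projection for the norm $(E\|Y\|^2)^{1/2}$. Apply it column by column to define $Z^\chi=\Pi(M_gX)$, and put $D^\chi=E\langle Z^\chi,Z^\chi\rangle$. The next lemma shows, in particular, that the inverses used here exist.

**Lemma 3.** *The eigenvalues of $\Sigma_j$, $D^\chi$ and $\operatorname{Var}\varphi$ lie in $[c,C]$. The difference $A_j(\vartheta^0)-\Sigma_j$ is small, and $J^{-1}$ is moderate. The vector $\sqrt T\psi(\vartheta^0)$ is moderate and has mean zero. Finally,*
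$$
E\big|\varphi-(D^\chi)^{-1}\sqrt T\langle Z^\chi,\varepsilon\rangle_*\big|^2\le C/L . \tag{10}
$$

*Proof.* The upper bounds for $\Sigma_j$ and $D^\chi$ follow from Assumption A.

*Lower bound for $\Sigma_j$.* Take any $u_j\in V_j$ with $\|u_j\|=1$. For $l\ne j$, let $u_l\in V_j$ be a normalized leading right singular vector of $M_lP_j$. As in (6), $\|M_l\theta\|\ge c_0|\langle u_l,\theta\rangle|$ on $V_j$. Split the expectation in Assumption B(ii) over $\{\chi=1\}$, $\{\chi=0,\Delta<L^{-1/2}\}$ and the remaining event. Lemma 1(b) and the Cauchy–Schwarz inequality give
$$
c_0\le E[\chi1\{g=j\}\langle u_j,\theta\rangle^2]+(c_0^2L)^{-1}+CL^{-2}.
$$
Thus $\Sigma_j\succeq cI$.

*Lower bound for $D^\chi$.* For $|b|=1$, write $Z^\chi b=\chi Y$, where $Y=M_gXb-H_g\alpha$ and $\|H_j\|\le C$. Then $E\|Y\|^4\le C$. Define $\mu$ by $P_gXb=\Phi_g\mu$. For $\epsilon>0$,
$$
\theta+\epsilon Xb=(\Phi_g+\epsilon H_g)(\alpha+\epsilon\mu)+\epsilon Y-\epsilon^2H_g\mu .
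$$
Apply Assumption C with slope $\epsilon b$ and $U_j=\operatorname{span}(\Phi_j+\epsilon H_j)$. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $E[1\{\Delta\ge c_0\}\|Y\|^2]\ge c_0$. By Lemma 1(b), $b'D^\chi b\ge c_0-CL^{-2}$.

*The instrument.* From now on, evaluate everything at $\vartheta^0$. By Lemma 2(c), $A_j-\Sigma_j$ and $K_{j\nu}-E[\chi1\{g=j\}\tilde X_\nu\alpha']$ are small. Thus $\kappa z$ is moderate and $\mathcal F$-measurable, and Lemma 2(a,b) gives the claims about $\psi(\vartheta^0)$. Extend $z$ and $\tilde X$ by zero outside $B_*$. Then $\chi z-\Pi\tilde X$ is small.

The periods outside $B_*$ contribute at most $C/L$ to $E\|X\|^2$ and to $\|\Phi_j\|^2$, by Assumptions A and D(i). Consequently,
$$
|s_{j*}[X]-\langle\Phi_j,X\rangle|\le CL^{-1/2}\|X\|,\qquad E\big[\chi\|\tilde X-M_gX\|^2\big]\le C/L .
$$
Since $\Pi$ is a contraction and $\Pi Y=\Pi(\chi Y)$,
$$
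E\|\chi z-Z^\chi\|^2\le C/L . \tag{11}
$$

*The Jacobian.* Differentiate $\Psi$ by the product rule. Terms containing $\partial w$ are small, because $\partial w$ is moderate and multiplies $\kappa\langle z,u\rangle_*$ or $\kappa\rho_{\hat g}a'$. The term containing $\partial z$ is zero by Lemma 2(a), since $\partial z$ is $\mathcal F$-measurable.

The vector $u$ does not depend on $\Gamma$, and $\partial_bu=-\tilde X+G^0_{\hat g}s_{\hat g*}[X]$. Using (11) and $E\langle Z^\chi,M_gX\rangle=D^\chi$, we get
$$
E[w\langle z,\partial_bu\rangle_*]=-D^\chi+O(L^{-1/2}).
$$
The derivative of $\rho_j$ in direction $\dot\Gamma_j$ is $-\dot\Gamma_js_{jj}[e]$, and $E[w_js_{jj}[e]a']-\Sigma_j$ is small. Let $\mathcal S$ be the map $(\dot\Gamma_j)_j\mapsto(\dot\Gamma_j\Sigma_j)_j$. Then
$$
J=-\begin{pmatrix}D^\chi+O(L^{-1/2})&\text{small}\\ \text{moderate}&\mathcal S+\text{small}\end{pmatrix}.
$$
Block inversion shows that $J^{-1}$ is moderate, with first $p$ rows
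$$
-\big((D^\chi)^{-1}+O(L^{-1/2}),\ \text{small}\big).
$$

*The influence function.* By Lemma 2(b,c), $\sqrt T(w-\chi)\langle z,u\rangle_*$ is small. By construction, $\langle z,\tilde F_{\hat g}\rangle_*=0$. Since $G_g^0$ is small, (9) shows that $\sqrt T\chi\langle z,u-\varepsilon\rangle_*$ is small. Combining these facts with (8), (11) and the form of $J^{-1}$ proves (10).

By (11), the periods outside $B_*$ contribute at most $C/L$ to $E\|Z^\chi\|^2$. Hence $E\langle Z^\chi,Z^\chi\rangle_*=D^\chi+O(1/L)$. Assumption A now bounds the eigenvalues of $\operatorname{Var}(\sqrt T\langle Z^\chi,\varepsilon\rangle_*)$ above and below by positive constants. By (10), the same holds for $\operatorname{Var}\varphi$. ∎

#### Sampling error

The next lemma is the reason that no upper bound on $T$ is needed. Bars denote averages over $i>n$.

**Lemma 4.** *Let $(U_i,W_i)$ be independent and identically distributed pairs of vectors on $B_*$, with $U$ moderate and $EW=0$. Suppose that $\sqrt T\langle U,W\rangle_*$ is moderate, and that $\sqrt T\langle v,W\rangle_*$ is moderate uniformly over nonrandom $v$ with $\|v\|_*=1$. Then*
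$$
\max_i\sqrt T|\langle U_i,\bar W\rangle_*|=\tilde O(N^{-1/2}).
$$
*If also $EU=0$, then*
$$
\max_i\sqrt T|\langle\bar U,W_i\rangle_*|=\tilde O(N^{-1/2}),\qquad \sqrt T\langle\bar U,\bar W\rangle_*=\tilde O(N^{-1}).
$$

*Proof.* All the variables $h_{i\ell}=\sqrt T\langle U_i,W_\ell\rangle_*$ are moderate. Given unit $i$, those with $\ell\ne i$ are independent and centred. By the Marcinkiewicz–Zygmund inequality, $N^{-1/2}\sum_\ell h_{i\ell}$ is moderate. This gives the first bound. If $EU=0$, the same argument applies to column sums.

In that case, two off-diagonal terms are also uncorrelated unless they involve the same pair of units. The off-diagonal sum therefore has second moment $O(N^2L^C)$. The diagonal sum has expected absolute value $O(NL^C)$. Dividing by $(N-n)^2$ gives the last bound. ∎

We apply the lemma at $\vartheta^0$, with $W$ a column of $W_j=w_jua'$. For $U$ we take a column of $w_j\tilde X_\nu s'-K_{j\nu}$, of $\kappa z$, or of the nonrandom matrix $K_{j\nu}$. In each case Lemma 2 verifies the hypotheses.

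#### Proof of part (i)

*The equations at the truth.* For every $\vartheta$, the definition of $\hat z$ gives $\mathbb E_N[w_j\hat z_\nu s']=0$. We may therefore replace $\hat u$ by $u$ in $\hat\Psi$. Its $\nu$-th coordinate, for $\nu\le p$, becomes
$$
\hat\Psi_\nu=\mathbb E_N[w\langle\tilde X_\nu,u\rangle_*]-\sum_j\operatorname{tr}\big(\hat A_j^{-1}\langle\hat K_{j\nu},\bar W_j\rangle_*\big). \tag{12}
$$
The sample mean of a moderate variable in a Hilbert space has error $\tilde O(N^{-1/2})$, whatever the dimension. At $\vartheta^0$, the difference between (12) and $\mathbb E_N\psi_\nu$ is
$$
-\sum_j\operatorname{tr}\Big\{\hat A_j^{-1}\langle\hat K_{j\nu}-K_{j\nu},\bar W_j\rangle_*+(\hat A_j^{-1}-A_j^{-1})\langle K_{j\nu},\bar W_j\rangle_*\Big\}.
$$
The other coordinates of $\hat\psi$ and $\psi$ coincide. Lemmas 3 and 4 give
$$
\hat\Psi(\vartheta^0)=\mathbb E_N\psi(\vartheta^0)+\tilde O(N^{-1}T^{-1/2})=\tilde O\big((NT)^{-1/2}\big). \tag{13}
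$$

*Convergence of Step 5.* Let $\mathcal N$ be the closed ball of radius $m^{-1/32}$ around $\vartheta^0$. It contains $\vartheta^{(0)}$.

Every average in (12), and every other coordinate of $\hat\Psi$, is a polynomial in $\vartheta$ of bounded degree whose coefficients are sample means of moderate variables. The same formulas with expectations give $\Psi$. On $\mathcal N$, the differences $A_j-\Sigma_j$ are uniformly small, so the inverses $A_j^{-1}$ are bounded. It follows that the second derivatives of $\Psi$ are uniformly moderate on $\mathcal N$, and that
$$
\sup_{\mathcal N}|\partial\hat\Psi-\partial\Psi|=\tilde O(N^{-1/2}). \tag{14}
$$
Since $J^{-1}$ is moderate, the iteration map has Lipschitz constant at most $CL^Cm^{-1/32}+o_p(1)$ on $\mathcal N$. With probability tending to one, this is at most $1/2$. By (13), the map moves the centre of $\mathcal N$ by $o_p(m^{-1/32})$, so it sends $\mathcal N$ into itself. Step 5 therefore converges to the unique zero of $\hat\Psi$ in $\mathcal N$, and
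$$
|\hat\vartheta-\vartheta^0|=\tilde O\big((NT)^{-1/2}\big). \tag{15}
$$

*Normality.* By (14) and (15), $\partial\hat\Psi=J+\tilde O(N^{-1/2})$ on the segment from $\vartheta^0$ to $\hat\vartheta$. Integrating along this segment and using (13) gives
$$
\sqrt{NT}(\hat\beta-\beta^0)=\sqrt N\,\mathbb E_N\varphi+\tilde O(N^{-1/2}). \tag{16}
$$
By Lemma 3, $\varphi$ is centred, its variance is bounded above and below, and $E|\varphi|^4/N\le CL^C/N\to0$. Since $n/N\to0$, Lyapunov's theorem shows that $(\operatorname{Var}\varphi)^{-1/2}\sqrt N\,\mathbb E_N\varphi\to_dN(0,I_p)$.

*The variance estimator.* The derivatives of $\hat\psi_i$ on $\mathcal N$ are $\tilde O(1)$, uniformly in $i$. By (15), replacing $\hat\vartheta$ by $\vartheta^0$ changes $\sqrt T\hat\psi_i$ by $\tilde O(N^{-1/2})$. At $\vartheta^0$, for a unit with $\hat g=j$,
$$
\hat u-u=-\bar W_j\hat A_j^{-1}s,
$$
$$
\hat z_\nu-z_\nu=-(\hat K_{j\nu}-K_{j\nu})(\hat A_j')^{-1}a-K_{j\nu}\{(\hat A_j')^{-1}-(A_j')^{-1}\}a .
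$$
Substitute these identities in
$$
w\langle\hat z,\hat u\rangle_*-w\langle z,u\rangle_*=w\langle\hat z-z,u\rangle_*+w\langle z,\hat u-u\rangle_*+w\langle\hat z-z,\hat u-u\rangle_* .
$$
Each resulting term has one of two forms. It is an inner product bounded in Lemma 4 times $\tilde O(1)$, or it is $\langle K_{j\nu},W_j\rangle_*$ times $\tilde O(N^{-1/2})$. With Lemma 2(b), this gives
$$
\max_i\sqrt T|\hat\psi_i(\hat\vartheta)-\psi_i(\vartheta^0)|=\tilde O(N^{-1/2}).
$$
Also $\{\partial\hat\Psi(\hat\vartheta)\}^{-1}=J^{-1}+\tilde O(N^{-1/2})$. Thus $\max_i|\hat\varphi_i-\varphi_i|=\tilde O(N^{-1/2})$, and $\hat V_\beta-\operatorname{Var}\varphi\to_p0$. This proves part (i).

#### Proof of part (ii)

Now $L\to\infty$. By Lemma 1(b) and Assumption E,
$$
P(\chi=0)\le CL^{-4}+P(\Delta<L^{-1/2})\to0 .
$$
The fourth moment bounds show that removing $\chi$ from the expectations defining $Z^\chi$ changes them by $o(1)$. Hence $E\|Z^\chi-Z\|^2\to0$ and $D^\chi-D\to0$. By (8) and (10),
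$$
E\big|\varphi-D^{-1}\sqrt T\langle Z,\varepsilon\rangle_*\big|^2\to0 .
$$
Both terms are centred. We may therefore replace $\varphi$ by the second term in (16) and in the limit of $\hat V_\beta$. The resulting statements involve errors only on the windows, so they also hold under the original law.

The periods outside $B_*$ contribute $o(1)$ to $E\|Z\|^2$, and $|B_*|/T\to1$. Assumption A then gives
$$
E\big|\sqrt T\langle Z,\varepsilon\rangle_*-T^{-1/2}Z'\varepsilon\big|^2\to0 .
$$
Finally, the pilot units contribute a centred term of variance $O(n/N)$ to $(NT)^{-1/2}\sum_iZ_i'\varepsilon_i$. This proves part (ii). ∎

### S3. Proof of Theorem 3

In this design $\Delta=\lambda$ and $\operatorname{Var}(X\mid\theta,g)=I$. Assumptions A, B, D and E are immediate, and Assumption C follows from the sufficient condition in Section 4.1. Also $Z=M_g\eta$ and $D=\Omega=1-1/T$. The claim about $\hat\beta$ follows from Theorem 2. The notation below is local to this section.

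*The first-order condition.* Let $\mathcal E$ and $\mathcal H$ be the $T\times N$ matrices with entries $\varepsilon_{it}$ and $\eta_{it}$. Since $T=O(N)$, their operator norms are $O_p(\sqrt N)$. Moreover, $|\mathcal H|^2/(NT)\to_p1$ and $\operatorname{tr}(\mathcal H'\mathcal E)=O_p(N)$.

Put $b=\hat\beta_{LS}-\beta^0$ and
$$
e_i=y_i-X_i\hat\beta_{LS}=(\lambda_i-b)f_{g_i}+\varepsilon_i-b\eta_i .
$$
Let $\Theta_b$ have columns $(\lambda_i-b)f_{g_i}$, and let $\hat\Theta$ be the fitted matrix of effects. The matrix $\Theta_b$ is feasible, and $\hat\Theta-\Theta_b$ has rank at most four. Comparing the two residual sums of squares gives
$$
|\hat\Theta-\Theta_b|\le4\|\mathcal E-b\mathcal H\|_{\rm op}=O_p(\sqrt N). \tag{17}
$$
Thus the matrix of residuals $r_i=e_i-\hat\theta_i$ has operator norm $O_p(\sqrt N)$. With $S=\sum_if_{g_i}'r_i$, we obtain
$$
\sum_iX_i'r_i=S-b|\mathcal H|^2+O_p(N),\qquad S=O_p(N\sqrt T).
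$$
Moving the slope towards $\beta^0$ cannot lower the criterion, so $b\sum_iX_i'r_i\ge0$. Hence $b=O_p(T^{-1/2})$. The minimizer is therefore interior with probability tending to one, and
$$
b|\mathcal H|^2=S+O_p(N). \tag{18}
$$

*Reduction to misclassified units.* Let $q_1,q_2$ be Euclidean unit vectors spanning the fitted lines, and put $p_j=f_j/\sqrt T$. With probability tending to one, at least $cN$ units in each group have $\lambda_i-b\ge1/4$. By (17), after changing labels and signs, $|q_j-p_j|=O_p(T^{-1/2})$.

Put $A_i=q_{g_i}'e_i$ and $B_i=q_{3-g_i}'e_i$. The set $\mathcal M$ of misclassified units contains $\{i:|B_i|>|A_i|\}$ and is contained in $\{i:|B_i|\ge|A_i|\}$. The number $q_{g_i}'r_i$ is zero outside $\mathcal M$ and equals $A_i-(q_1'q_2)B_i$ on $\mathcal M$. Therefore
$$
S/\sqrt T=\sum_{\mathcal M}A_i+O_p(T^{-1/2})\sum_{\mathcal M}|B_i|+O_p(N/\sqrt T). \tag{19}
$$

Let $\mu_i=\sqrt T(\lambda_i-b)$ and $\zeta_i=(p_{g_i}'\varepsilon_i,\ p_{3-g_i}'\varepsilon_i)$. The vector $\zeta_i$ is standard normal and independent of $\lambda_i$. The operator norm bounds provide numbers $\varrho_i\ge0$ such that
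$$
|(A_i,B_i)-(\mu_i+\zeta_{i1},\zeta_{i2})|\le O_p(T^{-1/2})|\mu_i|+\varrho_i,\qquad \sum_i\varrho_i^2=O_p(N/T). \tag{20}
$$
The factor $O_p(T^{-1/2})$ is common to all units. With probability tending to one, every $i\in\mathcal M$ thus satisfies
$$
|\mu_i|+|A_i|+|B_i|\le C(|\zeta_i|+\varrho_i).
$$
Put $\pi_T=T^{-\gamma/2}$, so that $N\pi_T\to\infty$ and $N/\sqrt T=o(N\pi_T)$. Then (19) becomes
$$
S/\sqrt T=\sum_{\mathcal M}A_i+o_p(N\pi_T). \tag{21}
$$

*Order of the sum.* Fix $\epsilon\in(0,1)$. There are $O_p(N/T)$ units with $\varrho_i>\epsilon$. By the Cauchy–Schwarz inequality, the sum of $1+|\zeta_i|+\varrho_i$ over them is $O_p(N/\sqrt T)$. They are negligible in every sum below.

On the event $\sqrt T|b|\le K_0$, the other units of $\mathcal M$ satisfy $|A_i|\le Y_i$ and $\sqrt T\lambda_i\le Y_i$, where $Y_i=C(|\zeta_i|+1+K_0)$. Since $P(\sqrt T\lambda\le x)\le\pi_Tx^\gamma$, for every $K\ge0$ we have
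$$
E[Y1\{K<\sqrt T\lambda\le Y\}]\le\pi_TE[Y^{1+\gamma}1\{Y>K\}]. \tag{22}
$$
Taking $K=0$ gives $\sum_{\mathcal M}A_i=O_p(N\pi_T)$. By (18) and (21), $\sqrt Tb\to_p0$. We may now fix $K_0=1$.

*Limit of the sum.* By (22), the contribution of units with $\sqrt T\lambda_i>K$, divided by $N\pi_T$, becomes negligible as $K\to\infty$.

Let $h(A,B)=A1\{|B|>|A|\}$. Let $h_\epsilon^-$ and $h_\epsilon^+$ be its infimum and supremum over discs of radius $3\epsilon$. By (20), with probability tending to one, every unit with $\sqrt T\lambda_i\le K$ and $\varrho_i\le\epsilon$ satisfies
$$
h_\epsilon^-(\sqrt T\lambda_i+\zeta_{i1},\zeta_{i2})\le A_i1\{i\in\mathcal M\}\le h_\epsilon^+(\sqrt T\lambda_i+\zeta_{i1},\zeta_{i2}).
$$
Sum either bound over all units with $\sqrt T\lambda_i\le K$ and divide by $N\pi_T$. The result has variance $O((N\pi_T)^{-1})$ and, for $T\ge K^2$, mean
$$
\gamma\int_0^Kx^{\gamma-1}Eh_\epsilon^\pm(x+\zeta_1,\zeta_2)\,dx .
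$$
The function $h$ is continuous almost everywhere. Letting $\epsilon\to0$ and then $K\to\infty$ gives $(N\pi_T)^{-1}\sum_{\mathcal M}A_i\to_pc_\gamma$. Equations (18) and (21) now yield $T^{(1+\gamma)/2}b\to_pc_\gamma$.

Finally, with $\phi$ the standard normal density and $x>0$,
$$
Eh(x+\zeta_1,\zeta_2)=\int_0^\infty yP(|\zeta_2|>y)\{\phi(y-x)-\phi(y+x)\}\,dy>0 .
$$
This function is bounded and has a Gaussian tail in $x$. Hence $0<c_\gamma<\infty$. ∎
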